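\documentclass[11pt]{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem{step}{Step}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cMf}{\mathcal{M}_{\mathrm{fin}}}
\newcommand{\cVadm}{\mathcal{V}_{\mathrm{adm}}}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\title[Optimal Semistatic Portfolios by the Direct Method]{Optimal Semistatic Portfolios and Martingale Schr\"odinger Bridges by the Direct Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nutz, Wiesel and Zhao proved that in a two-period market with options at maturity, the log-density of the martingale Schr\"odinger bridge is, up to a constant, an admissible semistatic portfolio, and that a multiple of this portfolio maximizes exponential utility. We give a short, self-contained proof under a weaker hypothesis. The main difficulty is the integrability of the option position. We obtain it by freezing the intermediate stock price at a single value, which replaces the original construction of auxiliary martingale measures. Existence of the bridge and strong duality follow from the same argument.
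\end{abstract}

\maketitle

\section{Introduction and Main Results}

Among the martingale models that reproduce given option prices, the martingale Schr\"odinger bridge of Henry-Labord\`ere~\cite{HL} is the one with least entropy relative to a reference model. Formally, its log-density is the outcome of a semistatic portfolio, made of dynamic trading in the stock and a static position in options. Justifying this is delicate because, as Acciaio, Larsson and Schachermayer~\cite{ALS} showed, such outcomes need not form a closed space. Nutz, Wiesel and Zhao~\cite{NWZ} nevertheless established the representation in a two-period market. This note gives an elementary proof of their theorem.

The setting is that of~\cite{NWZ}. The coordinates $(X,Y)$ of $\R^2$ are the stock prices at dates $1$ and $2$. For a probability measure $Q$ on $\R^2$, we write $Q^1,Q^2$ for its marginals and $Q^\bullet(x)$ for the law of $Y$ given $X=x$. Relative entropy is $H(Q|R)=E^Q[\log (dQ/dR)]$ if $Q\ll R$, and $+\infty$ otherwise. We are given a reference probability~$P$ on~$\R^2$ and a probability~$\nu$ on~$\R$ which prices the options. Being the terminal law of a martingale, $\nu$ has a finite first moment. The bridge problem is
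\begin{equation}\label{eq:primal}
  \inf_{Q\in\cM(\nu)}H(Q|P),\qquad
  \cM(\nu):=\{Q\sim P:\ Q^2=\nu,\ E^Q[Y|X]=X\},
\end{equation}
and as in~\cite{NWZ} we assume throughout that
\begin{equation}\label{eq:standing}
  \cMf(\nu):=\{Q\in\cM(\nu):\ H(Q|P)<\infty\}\neq\emptyset .
\end{equation}
The vector space $\cVadm$ of admissible portfolios consists of the random variables
\begin{equation}\label{eq:form}
  V=h(X)(Y-X)+g(Y),\qquad h,g:\R\to\R\ \text{Borel},
\end{equation}
such that $g$ is $\nu$-integrable with mean zero and, for every $Q\in\cMf(\nu)$, the gain $h(X)(Y-X)$ is $Q$-integrable with mean zero. Portfolios that agree $P$-a.s.\ are identified. Finally, let $u(x)=-e^{-\gamma x}/\gamma$, where $\gamma>0$.

\begin{theorem}\label{th:main}
Suppose that
\begin{equation}\label{eq:hyp}
  H(\nu|P^\bullet(x))<\infty\quad\text{for $P^1$-a.e.\ }x.
\end{equation}
Then \eqref{eq:primal} has a unique minimizer $Q_*$, and
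\[
  \frac{dQ_*}{dP}=e^{H(Q_*|P)+V_*}\quad\text{for some}\quad V_*\in\cVadm .
\]
Moreover, $-V_*/\gamma$ is the unique maximizer of $E^P[u(V)]$ over $V\in\cVadm$, and the maximal value is $u(H(Q_*|P)/\gamma)$.
\end{theorem}

In \cite[Theorem~1.3]{NWZ} it is assumed that $0<l\le dP^\bullet/d\nu\le L<\infty$. The lower bound gives $H(\nu|P^\bullet(x))\le\log(1/l)$, so Theorem~\ref{th:main} contains that result.\footnote{The statement in~\cite{NWZ} denotes the utility maximizer by $V_*$ as well. The factor $-1/\gamma$ appears in Section~3.1 there. We follow the numbering of the arXiv versions of \cite{NWZ,NWZlimits}.} It also covers the relaxed hypothesis of \cite[Remark~3.4]{NWZ}; see Remark~\ref{rk:relaxed}.

The proof in~\cite{NWZ} starts from $Q_*$ and approximates it by entropy minimizers under finitely many constraints. The closedness theorems of~\cite{NWZlimits} then show that $V_*$ has the form~\eqref{eq:form}. Most of the work goes into proving $g\in L^1(\nu)$. For this, the authors build a calibrated martingale measure of finite entropy under which $h$ is bounded, using two lemmas on the convex order, Strassen's theorem and a six-step approximation.

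We use none of these tools. The key observation is that it suffices to control $g$ from \emph{one side}, and that this can be done at \emph{one value} of~$x$. Since $e^{V_*}$ is $P$-integrable, the section $V_*(x,\cdot)$ has a $\nu$-integrable positive part for a typical~$x$. This section differs from $g$ by an affine function, so $g^+\in L^1(\nu)$. That bounds the gain $h(X)(Y-X)=V_*-g(Y)$ from below by an integrable variable, and under a martingale measure its positive and negative parts have equal expectations. Hence the gain is integrable, and so is~$g$. We apply this observation directly to the limit of a minimizing sequence for
\begin{equation}\label{eq:dual}
  m:=\inf_{V\in\cVadm}E^P[e^V]\le 1,
\end{equation}
and recover $Q_*$ from the first-order conditions.

The other ingredients are known ideas, which we prove in the form needed. Obtaining a martingale measure from the first-order conditions of a utility problem is the method of Rogers~\cite{Rogers}. The convergence of minimizing sequences is a parallelogram argument, like the one Csisz\'ar~\cite{Csiszar} used for entropy. Lemma~\ref{le:onesided} is a one-step case of a result of Jacod and Shiryaev~\cite{JS}. It is combined with inequality~\eqref{eq:young} already in \cite[Lemma~2.6]{NWZ}, where $g$ is assumed integrable. The stability of the form~\eqref{eq:form} is a short version of the rectangle argument in \cite[Section~2]{NWZlimits}. Freezing a variable is familiar from the theory of classical Schr\"odinger potentials, and \eqref{eq:hyp} resembles the condition of an integrable cost used there; see~\cite{Nutz}.

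We know of no proof of \cite[Theorem~1.3]{NWZ} other than the original one. The later attainment results in \cite{CMS,CXZ,NW} concern two prescribed marginals, the first having bounded support. R\'asonyi~\cite{Rasonyi} constructs optimal semistatic portfolios from maximizing sequences, but for ``small'' cones of options, which excludes the linear space of options traded here.

Section~\ref{se:duality} shows that any minimizer of~\eqref{eq:dual} yields the bridge. Section~\ref{se:attainment} constructs the minimizer and concludes the proof.

\section{First-Order Conditions and Duality}\label{se:duality}

Condition~\eqref{eq:hyp} is not needed in this section. We begin with the one-sided criterion for integrability.

\begin{lemma}\label{le:onesided}
Let $Q\in\cM(\nu)$ and let $V$ be of the form~\eqref{eq:form} with $g^+\in L^1(\nu)$ and $V^-\in L^1(Q)$. Then $M:=h(X)(Y-X)$ is $Q$-integrable and $E^Q[M]=0$.
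\end{lemma}

\begin{proof}
By the martingale property, $(Y-X)^+$ and $(Y-X)^-$ have the same conditional expectation given~$X$. Thus $E^Q[M^+|X]$ and $E^Q[M^-|X]$ both equal $|h(X)|\,E^Q[(Y-X)^+|X]$, and $E^Q[M^+]=E^Q[M^-]$ in $[0,\infty]$. This value is finite because $M^-\le V^-+g^+(Y)$.
\end{proof}

\begin{proposition}\label{pr:duality}
Let $V_*\in\cVadm$ attain~\eqref{eq:dual} and set $dQ_*:=m^{-1}e^{V_*}dP$. Then $Q_*$ is the unique minimizer of~\eqref{eq:primal}, and $H(Q_*|P)=-\log m$.
\end{proposition}

\begin{proof}
As $m=E^P[e^{V_*}]\in(0,1]$, the measure $Q_*$ is a probability equivalent to~$P$. Let $U\in\cVadm$ be bounded from above. Comparing $V_*$ with $V_*+tU$ gives $E^{Q_*}[(e^{tU}-1)/t]\ge0$ for $t>0$. The integrand is bounded from above and decreases to $U$ as $t\downarrow0$, so monotone convergence yields
\[
  E^{Q_*}[U]\ge0 .
\]
Taking $U=\pm(\1_B(Y)-\nu(B))$ for Borel sets $B$ shows that $Q_*^2=\nu$. Next, for bounded $B$, take
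\[
  U=\pm\1_B(X)(Y-X)+\Big(\int|y|\,\nu(dy)-|Y|\Big).
\]
The option in parentheses makes $U$ bounded from above, and it has mean zero under~$Q_*$. Hence $E^{Q_*}[\1_B(X)(Y-X)]=0$ for all bounded Borel sets~$B$, and we conclude that $Q_*\in\cM(\nu)$.

Since $v^-e^v\le1$ on $\R$, we have $V_*^-\in L^1(Q_*)$. Lemma~\ref{le:onesided} now gives $E^{Q_*}[V_*]=0$; that is, $H(Q_*|P)=-\log m$. For any $Q\in\cMf(\nu)$, admissibility gives $E^Q[V_*]=0$ and therefore
\[
  H(Q|P)=H(Q|Q_*)+E^Q[V_*]-\log m=H(Q|Q_*)+H(Q_*|P).
\]
The claim follows, as $H(Q|Q_*)>0$ unless $Q=Q_*$.
\end{proof}

\section{Integrability and Dual Attainment}\label{se:attainment}

The following inequality will be used twice. Let $Q,R$ be probability measures with $H(Q|R)<\infty$ and $Z=dQ/dR$, and let $f$ be a measurable function with values in $[-\infty,\infty)$ and $E^R[e^f]<\infty$. Applying $t\le e^t$ to $t=f-\log Z$, we get
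\begin{equation}\label{eq:young}
  f\le\log Z+e^f/Z\quad Q\text{-a.s.},\qquad\text{where}\quad \log Z+e^f/Z\in L^1(Q).
\end{equation}

\begin{proposition}\label{pr:attainment}
Under~\eqref{eq:hyp}, the infimum~\eqref{eq:dual} is attained at a unique $V_*\in\cVadm$.
\end{proposition}

\begin{proof}
Let $V_n=h_n(X)(Y-X)+g_n(Y)\in\cVadm$ satisfy $E^P[e^{V_n}]\le1$ and $E^P[e^{V_n}]\to m$.

\begin{step}[Convergence]
As $(V_n+V_k)/2\in\cVadm$, expanding the square gives
\[
  E^P\big[(e^{V_n/2}-e^{V_k/2})^2\big]\le E^P[e^{V_n}]+E^P[e^{V_k}]-2m .
\]
The same inequality for two minimizers proves uniqueness. It also shows that $(e^{V_n/2})$ is Cauchy in $L^2(P)$. After passing to a subsequence, $V_n$ thus converges $P$-a.s.\ to a Borel function $V_*$ with values in $[-\infty,\infty)$ and $E^P[e^{V_*}]=m$.

Let $Q\in\cMf(\nu)$ and $Z=dQ/dP>0$. The variables $\log Z+e^{V_n}/Z-V_n$ are nonnegative by~\eqref{eq:young} and have $Q$-mean $H(Q|P)+E^P[e^{V_n}]$. By Fatou's lemma, their nonnegative limit satisfies
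\[
  E^Q\big[\log Z+e^{V_*}/Z-V_*\big]\le H(Q|P)+m=E^Q\big[\log Z+e^{V_*}/Z\big].
\]
Consequently,
\begin{equation}\label{eq:fatou}
  V_*\in L^1(Q)\quad\text{and}\quad E^Q[V_*]\ge0\qquad\text{for all }Q\in\cMf(\nu).
\end{equation}
In view of~\eqref{eq:standing}, $V_*$ is finite $P$-a.s. Hence $m>0$, and we may take $V_*$ real-valued.
\end{step}

\begin{step}[Semistatic form]
We show that $V_*$ has the form~\eqref{eq:form} $P$-a.s. If $P^1$ is a point mass $\delta_x$, take $h=0$ and $g=V_*(x,\cdot)$. Otherwise $\nu$ is not a point mass either, because $X=E^Q[Y|X]$ for some $Q\sim P$ with $Q^2=\nu$.

By~\eqref{eq:hyp} we have $\nu\ll P^\bullet(x)$ for $P^1$-a.e.~$x$. So there is a Borel set $A$ with $P^1(A)=1$ such that for each $x\in A$, the sequence $V_n(x,y)$ converges in~$\R$ for $\nu$-a.e.~$y$. Given $x\in A$, choose $x'\in A\setminus\{x\}$. The affine functions
\[
  y\mapsto V_n(x,y)-V_n(x',y)=h_n(x)(y-x)-h_n(x')(y-x')
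\]
converge $\nu$-a.e., hence at two distinct points, hence everywhere. Evaluating them at $y=x'$ shows that $h_n(x)$ converges. Thus $h_n(X)$ converges $P$-a.s., and so does $g_n(Y)=V_n-h_n(X)(Y-X)$. Define $h=\lim h_n$ and $g=\lim g_n$ where these limits exist in~$\R$, and as zero elsewhere. Then $h,g$ are Borel and represent~$V_*$.

From now on we use the version $V_*(x,y)=h(x)(y-x)+g(y)$ on all of~$\R^2$.
\end{step}

\begin{step}[Admissibility]
By~\eqref{eq:hyp} and $E^P[e^{V_*}]<\infty$, there is a point $x$ with
\[
  H(\nu|P^\bullet(x))<\infty\qquad\text{and}\qquad\int e^{V_*(x,y)}\,P^\bullet(x,dy)<\infty .
\]
Inequality~\eqref{eq:young} for the pair $(\nu,P^\bullet(x))$ shows that $V_*(x,\cdot)^+\in L^1(\nu)$. As
\[
  g^+(y)\le V_*(x,y)^++|h(x)|\,|y-x|,
\]
it follows that $g^+\in L^1(\nu)$.

Let $Q\in\cMf(\nu)$ be arbitrary. By~\eqref{eq:fatou} and Lemma~\ref{le:onesided}, $h(X)(Y-X)$ is $Q$-integrable with mean zero. Subtracting it from $V_*$, we find that $g\in L^1(\nu)$ and $c:=E^\nu[g]=E^Q[V_*]\ge0$. Therefore $V_*-c\in\cVadm$, and
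\[
  0<m\le E^P[e^{V_*-c}]=e^{-c}m
\]
forces $c=0$. So $V_*$ is admissible and attains~\eqref{eq:dual}.\qedhere
\end{step}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $V_*$ be given by Proposition~\ref{pr:attainment}. By Proposition~\ref{pr:duality}, problem~\eqref{eq:primal} has a unique minimizer~$Q_*$, with density $m^{-1}e^{V_*}=e^{H(Q_*|P)+V_*}$. The map $V\mapsto-\gamma V$ is a bijection of $\cVadm$, and $E^P[u(V)]=-E^P[e^{-\gamma V}]/\gamma$. Hence $-V_*/\gamma$ is the unique utility maximizer, and its expected utility is $-m/\gamma=u(H(Q_*|P)/\gamma)$.
\end{proof}

\begin{remark}\label{rk:relaxed}
In \cite[Remark~3.4]{NWZ}, the bounds on $dP^\bullet/d\nu$ are relaxed to the following: $P\sim P^1\otimes\nu$, and for the bridge $Q=Q_*$ there is $I\in L^1(Q^1)$ with
\[
  E^{Q^\bullet(x')}\Big[\Big|\log\frac{dP^\bullet(x')}{dP^\bullet(x)}\Big|\Big]\le I(x')
  \quad\text{for $(P^1\otimes P^1)$-a.e.\ }(x,x').
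\]
This condition, for any one $Q\in\cMf(\nu)$, implies~\eqref{eq:hyp}. Indeed, we have $\nu=\int Q^\bullet(x')\,Q^1(dx')$, so convexity and the chain rule for entropy give, for $P^1$-a.e.~$x$,
\begin{align*}
  H(\nu|P^\bullet(x))&\le\int H(Q^\bullet(x')|P^\bullet(x))\,Q^1(dx')\\
  &\le\int\big[H(Q^\bullet(x')|P^\bullet(x'))+I(x')\big]\,Q^1(dx')
  \le H(Q|P)+E^{Q^1}[I]<\infty .
\end{align*}
\end{remark}

\end{document}
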